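# Sharp discretization rates for level set Cox processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The level set Cox process (LSCP) describes point patterns whose intensity jumps across the level sets of a latent Gaussian field. It is usually fitted by counting points on a lattice and truncating the Fourier series of the fields. Hildeman, Bolin, Wallin and Illian proved that the resulting posterior converges in total variation, for a fixed pattern and smooth fields, without a rate. This paper determines the rate. For Matérn fields of any positive smoothness, in dimension at least two, we give upper and lower bounds on the expected error that agree up to constants. They are uniform in the lattice spacing, the number of Fourier terms and the expected number of points.

The lower bounds apply to every method based on cell counts, and to every method that updates the prior only along finitely many preselected linear functionals. We also give rates for individual patterns. In the plane, with smoothness one, about $n$ points, and $N$ cells and Fourier terms, the expected error vanishes if and only if $n^2\log N/N\to0$.

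## 1 Introduction

A Cox process is a Poisson process whose intensity is itself random. In the log-Gaussian Cox process (LGCP) [12] the intensity is
$$\lambda(s)=\exp\{Z(s)\}$$
for a Gaussian field $Z$. The LSCP of Hildeman et al. [8] lets $\log\lambda$ switch between several such fields. The switching is governed by the level sets of one more field, as in the Bayesian level set method of Iglesias et al. [9]. The likelihood is intractable, so in practice the points are binned and the fields are truncated. We study how much this changes the posterior.

The rainforest analysis in [8] illustrates the question. There, 2461 trees are aggregated into 1800 cells, and the fields have Matérn smoothness $\nu=1$. The main theorem of [8] states that the approximate posterior converges in total variation as the discretization is refined. It assumes a Morse level set field and differentiable class fields, which excludes $\nu=1$. It also gives no rate and keeps the pattern fixed, so it does not say how the resolution should grow with the data.

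For the LGCP, Waagepetersen [15] proved convergence of discretized posteriors. Simpson et al. [13] obtained a first-order bound for smooth fields and a fixed pattern, and identified binning as the dominant error. For the LSCP, Gonçalves and Dias [6] pointed out the lack of error bounds, and avoided discretization when the class intensities are constant.

General perturbation bounds for posteriors are given by Sprungk [14] and by Cvetković and Lie [4], who also prove lower bounds. Their constants involve the evidence and are not uniform in the amount of data. Cui and Zahm [3] and Baptista et al. [1] instead average the error over the data. We adopt this criterion, but their upper bounds use gradients of the log-likelihood, which here is discontinuous. Clarkson [2] quantifies the Fisher information lost by binning.

We replace the convergence theorem of [8] by a two-sided, non-asymptotic estimate that needs no differentiability. To our knowledge, no rate was previously known for the LSCP. The main new step is the lower bound for count-based methods. Any such method approximates certain $2\times2$ matrices of likelihood values by singular matrices, and we bound the determinants of the true matrices from below.

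Section 2 describes the model and Section 3 summarizes the results. Section 4 specializes them to the plane, and Section 5 discusses their scope. Formal statements are in Appendix A and proofs in Appendix B.

## 2 The model and its approximation

### 2.1 Level set Cox process model

Let $X=(X_0,\dots,X_K)$ be independent centered Matérn fields on $\mathcal D=[0,1)^d$ with smoothness $\nu_0,\dots,\nu_K$. Put $Z_k=X_k+m_k$, where the means $m_k$ may contain covariates. Given thresholds $-\infty=c_0<c_1<\dots<c_K=\infty$, the site $s$ has class $k$ if $c_{k-1}<Z_0(s)\le c_k$. Define
$$G_X(s)=\sum_{k=1}^K Z_k(s)\,\mathbb 1\{c_{k-1}<Z_0(s)\le c_k\}.\tag{1}$$
Given $X$, the pattern $Y$ is Poisson with intensity $ne^{G_X}$. The known factor $n\ge1$ is proportional to the expected number of points. The posterior of $X$ is denoted by $\mu_Y$.

Class fields may be deterministic. We write $\nu_*$ for the smallest smoothness of a random class field, and set $\nu_*=\infty$ if there is none.

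### 2.2 Finite dimensional approximation

Divide $\mathcal D$ into $N=h^{-d}$ cubes of side $h$, and let $\tilde s$ be the midpoint of the cube containing $s$. Let $P^p$ be the projection on the first $p$ Fourier basis functions, $1\le p\le\infty$. The approximation of [8] replaces $Z_k(s)$ in (1) by
$$\tilde Z_k(s)=P^pX_k(\tilde s)+m_k(\tilde s).$$
This gives a cellwise constant log intensity $\tilde G_X$ and, with the prior unchanged, a posterior $\tilde\mu_Y$.

## 3 Accuracy of inference

For $k\in\{0,\dots,K,*\}$ define
$$\omega_k(r)=\begin{cases}r^{\nu_k},&\nu_k<1,\\ r\sqrt{\log(e+1/r)},&\nu_k=1,\\ r,&\nu_k>1,\end{cases}\qquad \delta_k=\omega_k(h)+p^{-\nu_k/d},$$
where $p^{-\nu_k/d}=0$ if $p$ or $\nu_k$ is infinite. Our main result, Theorem A.4, is that for $d\ge2$ and data drawn from the model,
$$\mathbb E\,d_{TV}(\mu_Y,\tilde\mu_Y)\asymp\min\{1,\ n\delta_0+\sqrt n\,\delta_*\},\tag{2}$$
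with constants independent of $n$, $h$ and $p$.

The first term is the order of the expected number of misclassified points. The second collects many small errors in the class fields, which partly cancel. The same contrast between $n$ and $\sqrt n$ is familiar from change-point and regular models for Poisson processes [11].

Theorem A.5 shows that no other use of the counts improves the dependence on $h$, and that no other choice of basis improves the dependence on $p$. For a fixed pattern, Theorem A.3 gives the rate $\delta_0+\delta_*$, which is sharp when $\nu_0\le\nu_*$. The Hellinger rate is then only $\sqrt{\delta_0}$. Hence an argument through the Hellinger distance, such as the one in [8], cannot give the total variation rate.

## 4 Application

Take $d=2$ and a common smoothness $\nu$. By (2), the expected error tends to zero exactly when both conditions in the relevant row hold. Here $a\gg b$ means $a/b\to\infty$.

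| Smoothness | Cells | Fourier terms |
|---|---|---|
| $\nu<1$ | $N\gg n^{2/\nu}$ | $p\gg n^{2/\nu}$ |
| $\nu=1$ | $N/\log N\gg n^2$ | $p\gg n^2$ |
| $\nu>1$ | $N\gg n^2$ | $p\gg n^{2/\nu}$ |

The middle row has the smoothness used for the rainforest data. For an LGCP, the term $n\delta_0$ is absent from the upper bound, so $N/\log N\gg n$ and $p\gg n$ suffice. Interfaces thus require roughly the square of the resolution that suffices without them. The constants in (2) are not evaluated, so this is a scaling law and not a numerical verdict on that analysis.

## 5 Discussion

We have found the order of the discretization error for the LSCP, and shown that the standard scheme makes rate-optimal use of the information it keeps. Faster convergence needs more information. Proposition A.6 gives an example that uses the exact point locations. For a fixed planar pattern and smooth fields, it has error $O(h^{3/2})$ in place of $h$.

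The results concern the joint posterior of the fields, with hyperparameters fixed. The upper bounds pass to every marginal, but particular marginals may converge faster. Estimate (2) is an average over patterns from the model. A version for a fixed true intensity, and the lower bound in (2) for $d=1$, are not proved here.

## A Theoretical results

As in [8], we impose periodic boundary conditions and give $X_k$ the covariance operator $\tau_k^2(\kappa_k^2-\Delta)^{-\nu_k-d/2}$. We write $|s-t|$ for the periodic distance and $|A|$ for volume. The eigenvalue at frequency $\ell\in\mathbb Z^d$ is
$$\gamma_k(\ell)=\tau_k^2(\kappa_k^2+4\pi^2|\ell|^2)^{-\nu_k-d/2}.$$
Let $\{e_j\}$ be the real trigonometric basis ordered by $|\ell|$, so that $e_1=1$ and $|e_j|\le\sqrt2$. Then
$$X_k=\sum_j\gamma_{k,j}^{1/2}\xi_{k,j}e_j,\qquad \gamma_{k,j}\asymp\tau_k^2j^{-1-2\nu_k/d},$$
with independent standard normal $\xi_{k,j}$. A deterministic class field has $\tau_k=0$.

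**Assumption A.1.** We have $\tau_0>0$. For every $k$, $\kappa_k>0$, $\nu_k>0$, and $m_k$ is Lipschitz on $[0,1]^d$, not necessarily periodic.

The lower bounds also require a visible interface.

**Assumption A.2.** For some $b\in\{1,\dots,K-1\}$, either $\tau_b+\tau_{b+1}>0$ or $m_b-m_{b+1}$ has no zero in $[0,1]^d$.

In either case there is $t_0>0$ such that
$$\mathbb P(|Z_b(s)-Z_{b+1}(s)|\ge t_0)\ge\tfrac12\quad\text{for all }s.\tag{3}$$

The fields have continuous versions, by Lemma B.1 and Kolmogorov's criterion. Let $\mu_0$ be their joint law, and let $\Pi$ be the law of a Poisson process with constant intensity $n$. For bounded measurable $g$, the Poisson law $P_g$ with intensity $ne^g$ has $\Pi$-density
$$L_g(y)=\exp\Big\{n-n\int_{\mathcal D}e^g+\sum_{s\in y}g(s)\Big\}.$$
The posteriors are
$$\frac{d\mu_y}{d\mu_0}(x)=\frac{L_{G_x}(y)}{C_\mu(y)},\qquad \frac{d\tilde\mu_y}{d\mu_0}(x)=\frac{L_{\tilde G_x}(y)}{\tilde C_\mu(y)}.$$
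Both likelihoods are jointly measurable and positive. For each $y$ they are bounded by a finite sum of log-normal variables, so the normalizing constants lie in $(0,\infty)$.

We use $d_{TV}(\mu,\mu')=\sup_E|\mu(E)-\mu'(E)|$ and $d_H^2=\frac12\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$, so that $d_H^2\le d_{TV}\le\sqrt2\,d_H$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$ and the model parameters, and not on $n,h,p$. Further dependence is shown by subscripts.

The first theorem contains the convergence theorems of [8].

**Theorem A.3.** *Let Assumption A.1 hold, let $d\ge1$, and fix $n$ and a finite set $Y\subset\mathcal D$. Then*
$$d_{TV}(\mu_Y,\tilde\mu_Y)\lesssim_{n,Y}\delta_0+\delta_*.$$
*If Assumption A.2 also holds and $Y\neq\emptyset$, then for all sufficiently small $h$ and large $p$,*
$$d_{TV}(\mu_Y,\tilde\mu_Y)\ge d_H^2(\mu_Y,\tilde\mu_Y)\gtrsim_{n,Y}\max_{s\in Y}\omega_0(|s-\tilde s|)+p^{-\nu_0/d}.$$

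If $\nu_0\le\nu_*$, it follows that $d_{TV}\asymp_{n,Y} d_H^2\asymp_{n,Y}\delta_0$ whenever some point lies at least a sixth of the spacing from its midpoint. Every point does so for at least one of the spacings $h$ and $h/2$.

In the next two theorems, $\mathbb E$ averages over patterns $Y$ from the model, whose law is $C_\mu(y)\Pi(dy)$.

**Theorem A.4.** *Let Assumptions A.1 and A.2 hold and let $d\ge2$. For all $n\ge1$, $h^{-1}\in\mathbb N$ and $1\le p\le\infty$,*
$$\mathbb E\,d_{TV}(\mu_Y,\tilde\mu_Y)\asymp\min\{1,\ n\delta_0+\sqrt n\,\delta_*\}.$$
*The upper bound needs only Assumption A.1 and $d\geq1$. If $K=1$, it holds without the term $n\delta_0$.*

By a linear functional we mean a series $\sum a_{k,j}\xi_{k,j}$ over the random fields, with deterministic square-summable coefficients. Point values, cell averages and basis coefficients are examples.

**Theorem A.5.** *Let Assumptions A.1 and A.2 hold, let $d\ge2$, and let $Q_y$ be a Markov kernel from patterns to fields.*

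*(a) If $Q_y$ depends on $y$ only through the counts on the lattice of spacing $h$, then*
$$\mathbb E\,d_{TV}(\mu_Y,Q_Y)\gtrsim\min\{1,\ n\omega_0(h)+\sqrt n\,\omega_*(h)\}.$$

*(b) If $Q_y(dx)=q(Tx,y)\mu_0(dx)$, where $T$ is a vector of $p$ linear functionals, then*
$$\mathbb E\,d_{TV}(\mu_Y,Q_Y)\gtrsim\min\{1,\ np^{-\nu_0/d}+\sqrt n\,p^{-\nu_*/d}\}.$$

*The constants do not depend on $Q$ or $T$.*

Finally, we combine the off-grid likelihood of [13] with stratified random quadrature [7]. Let $u_1,\dots,u_N$ be independent, with $u_i$ uniform in the $i$th cell. Define $\hat\mu_Y$ by replacing $\int e^{G_x}$ in $L_{G_x}$ by $h^d\sum_ie^{G_x(u_i)}$.

**Proposition A.6.** *Under Assumption A.1, for fixed $n$ and $Y$,*
$$\mathbb E_u\,d_{TV}(\mu_Y,\hat\mu_Y)\lesssim_{n,Y}h^{d/2}\big(\omega_0(h)^{1/2}+\omega_*(h)\big).$$

## B Proofs

We write $\|U\|=(\mathbb EU^2)^{1/2}$ for random variables, $\|\cdot\|_q$ for the norm of $L^q(\mathcal D)$, and $\psi(a)=\min\{a,\sqrt a\}$. We repeatedly use the Paley–Zygmund inequality: for $V\ge0$ and $0<\eta<1$,
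$$\mathbb P(V\ge\eta\,\mathbb EV)\ge(1-\eta)^2(\mathbb EV)^2/\mathbb EV^2.$$
The first three lemmas concern the Gaussian fields, and the next two concern Poisson likelihoods.

**Lemma B.1.** *If $\tau_k>0$, then uniformly in $s,t,p$,*
$$\|X_k(s)-X_k(t)\|\asymp\operatorname{sd}(X_k(s)\mid X_k(t))\asymp\omega_k(|s-t|),\qquad\|X_k(s)-P^pX_k(s)\|\asymp p^{-\nu_k/d}.$$

*Proof.* Represent $s-t$ by $u\in[-\frac12,\frac12]^d$ and put $r=|u|$. The increment has variance $4\sum_\ell\gamma_k(\ell)\sin^2(\pi\ell\cdot u)$.

Suppose $r\le\frac12$. For $|\ell|\le1/(2r)$ we have $\sin^2(\pi\ell\cdot u)\asymp(\ell\cdot u)^2$. By the symmetries of $\mathbb Z^d$, these frequencies contribute an amount of order
$$r^2\sum_{1\le|\ell|\le1/(2r)}|\ell|^{2-2\nu_k-d}\asymp\omega_k(r)^2.$$
The others contribute $O(r^{2\nu_k})$. If $r>\frac12$, the terms with $|\ell|=1$ show that the variance is of order one.

Let $\sigma^2$ be the variance of $X_k(s)$ and $\rho$ its correlation with $X_k(t)$. The conditional variance is $\sigma^2(1-\rho)(1+\rho)$, and $1+\rho\ge2\gamma_k(0)/\sigma^2$. It therefore has the same order as the increment variance.

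Finally, the indices $j>p$ include all frequencies with $|\ell|>R$ and none with $|\ell|<R$, where $R+1\asymp p^{1/d}$. Complete shells contribute a variance independent of $s$. Summing $\gamma_k(\ell)$ over them gives the last claim. ∎

Part (iii) below is the usual second moment argument for occupation measures [5].

**Lemma B.2.**

*(i) Let $(U,D)$ be jointly Gaussian with $\operatorname{Var}U\asymp1$, and let $|c-\mathbb EU|\lesssim1$. Then $\mathbb E[D^2\mid U=c]\lesssim\|D\|^2$ and $\mathbb P(|U-c|\le|D|)\lesssim\|D\|$.*

*(ii) For $s\ne t$, the density of $(Z_0(s),Z_0(t))$ is $\lesssim|s-t|^{-1}$.*

*(iii) Let $A\subset\mathcal D$ be a jointly measurable random set. Suppose either that $\mathbb E|A|\gtrsim1$, or that $d\ge2$, $A\subset\{|Z_0-c_b|\le3\epsilon\}$ and $\mathbb E|A|\gtrsim\epsilon$. Then $\mathbb P(|A|\ge\frac12\mathbb E|A|)\gtrsim1$.*

*Proof.* (i) Write $D=\beta(U-\mathbb EU)+W$ with $W$ independent of $U$. Then $|\beta|+\|W\|\lesssim\|D\|$, which gives the first claim. The second is trivial if $|\beta|>\frac12$. Otherwise $|U-c|\le|D|$ implies $|U-c|\le2|\beta(c-\mathbb EU)+W|$. Condition on $W$ and use that $U$ has a bounded density.

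(ii) This follows from Lemma B.1 and $\omega_0(r)\gtrsim r$.

(iii) In the first case $|A|\le1$. In the second, (ii) gives
$$\mathbb E|A|^2\lesssim\epsilon^2\iint|s-t|^{-1}\,ds\,dt\lesssim\epsilon^2.$$
Apply Paley–Zygmund. ∎

**Lemma B.3.** *Let $Z'_0,\dots,Z'_K$ be fields with uniformly bounded means and variances, such that the pairs $(Z_k,Z_k')$ are jointly Gaussian and independent over $k$. Suppose that, for all $s$,*
$$\|Z_0(s)-Z'_0(s)\|\lesssim\epsilon_0,\qquad\|Z_k(s)-Z'_k(s)\|\lesssim\epsilon_*\quad(k\ge1).$$
*Let $g,g'$ be the log intensities (1) built from $Z,Z'$, and let $I(s)$ indicate that the two classes of $s$ differ. Put*
$$H=\sum_{k\ge1}\big(e^{|Z_k|}+e^{|Z'_k|}\big),\qquad D=\sum_{k\ge1}|Z_k-Z'_k|.$$
*Then $\mathbb EI(s)\lesssim\epsilon_0$, and*
$$\max\{|g-g'|,|e^g-e^{g'}|\}\le H(I+D),\tag{4}$$
$$\mathbb E\|g-g'\|_2^2+\mathbb E\|e^g-e^{g'}\|_2^2\lesssim\epsilon_0+\epsilon_*^2.\tag{5}$$
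*Moreover, $I$ is independent of $(H,D)$, and $\mathbb EH(s)^q\lesssim_q1$ and $\mathbb ED(s)^q\lesssim_q\epsilon_*^q$ for every $q\geq1$.*

*Proof.* If $I(s)=1$, then $|Z_0(s)-c_k|\le|Z_0(s)-Z_0'(s)|$ for some finite threshold $c_k$. Lemma B.2(i) therefore bounds $\mathbb EI(s)$. Where $I=1$, both differences in (4) are at most $H$. Where $I=0$, they are at most $HD$, by the mean value theorem and $H\ge1$. The last assertions follow from independence over $k$ and Gaussian moment bounds. Together with (4) and Cauchy–Schwarz, they give (5). ∎

By Lemma B.1 and the Lipschitz property of the means, Lemma B.3 applies to $Z'=\tilde Z$ with $(\epsilon_0,\epsilon_*)=(\delta_0,\delta_*)$.

**Lemma B.4.** *Let $|g|,|g'|\le M$.*

*(i) $d_{TV}(P_g,P_{g'})\le\min\{n\|e^g-e^{g'}\|_1,\ \sqrt n\,\|e^{g/2}-e^{g'/2}\|_2\}$.*

*(ii) If $|g-g'|\ge t$ on a set of volume at least $v$, then $d_{TV}(P_g,P_{g'})\gtrsim_M\min\{1,t\psi(nv)\}$.*

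*Proof.* Both bounds in (i) are classical. For the first, couple the processes through a common Poisson process with intensity $n\min\{e^g,e^{g'}\}$. For the second, direct integration gives
$$1-d_H^2(P_g,P_{g'})=\exp\{-\tfrac n2\|e^{g/2}-e^{g'/2}\|_2^2\}.$$

For (ii), we may assume that $g-g'\ge t$ on a set of volume $v/2$. The counts in this set are Poisson with means $a>a'$, where $a\lesssim_Mnv$ and $a-a'\gtrsim_Mtnv$. Put
$$u=\min\{(1+a)^{-1/2},(a-a')^{-1}\},\qquad\phi_a=\exp\{a(e^{iu}-1)\}.$$
Then $|\phi_{a'}|\ge e^{-1/2}$, and $\phi_a/\phi_{a'}$ has argument $(a-a')\sin u\in[0,1]$. Since $\phi_a$ and $\phi_{a'}$ are the characteristic functions of the counts at $u$,
$$2d_{TV}\ge|\phi_a-\phi_{a'}|\ge e^{-1/2}\sin\big((a-a')\sin u\big)\gtrsim\min\Big\{1,\frac{a-a'}{\sqrt{1+a}}\Big\}.$$
This proves (ii). ∎

**Lemma B.5.** *Let $\theta$ be a volume-preserving involution of $\mathcal D$. Suppose that*
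$$|g|,|g'|\le M,\qquad n\|g-g'\|_2^2+n\|g-g\circ\theta\|_2^2\le M.\tag{6}$$
*Put $(g_1,g_2,g_3,g_4)=(g,\ g\circ\theta,\ g',\ g'\circ\theta)$, $L_i=L_{g_i}$ and $f=g_1-g_2-g_3+g_4$. If $|f|\ge t$ on a set of volume at least $v$, then*
$$J(g,g'):=\int\frac{|L_1L_4-L_2L_3|}{L_1+L_2+L_3+L_4}\,d\Pi\gtrsim_M t\,\psi(nv).$$

*Proof.* Let $\bar g=\frac14\sum g_i$ and $\Gamma=(L_1L_2L_3L_4)^{1/4}$. Then
$$\Gamma=L_{\bar g}\exp\Big\{-n\int\Big(\tfrac14\sum_ie^{g_i}-e^{\bar g}\Big)\Big\}.$$
By Taylor's formula, the integrand is at most $\frac18e^M\sum_i(g_i-\bar g)^2$. By (6) and the triangle inequality, $n\|g_i-g_j\|_2^2\lesssim M$ for all $i,j$. Thus $\Gamma\gtrsim_ML_{\bar g}$.

Since $\theta$ preserves volume, the integrals cancel in $L_1L_4/(L_2L_3)$. This ratio equals $e^S$, where $S(y)=\sum_{s\in y}f(s)$. Hence
$$|L_1L_4-L_2L_3|=2\Gamma^2|\sinh(S/2)|\ge\Gamma^2|S|.$$
Let $A=\{|f|\ge t\}$ and $a=n|A|$. Let $N_A$ be the number of points in $A$, and let $E=\{N_A\ge1\}$. By Cauchy–Schwarz,
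$$\Big(\int_E|S|^{1/2}dP_{\bar g}\Big)^2\lesssim_M\Big(\int_E\Gamma|S|^{1/2}d\Pi\Big)^2\le J\sum_iP_{g_i}(E)\lesssim_MJ\min\{1,a\}.\tag{7}$$

Now $\bar g\circ\theta=\bar g$ and $f\circ\theta=-f$. By the marking and mapping theorems [10], $P_{\bar g}$ is unchanged if each point is independently moved by $\theta$ with probability $\frac12$. These moves preserve $N_A$.

Given the original pattern, the moves turn $S$ into a sum with independent random signs and variance $w^2\ge t^2N_A$. Its fourth moment is at most $3w^4$, so $|S|\ge w/2$ with probability at least $3/16$. Consequently
$$\int_E|S|^{1/2}dP_{\bar g}\gtrsim t^{1/2}\int N_A^{1/4}dP_{\bar g}\gtrsim_Mt^{1/2}\min\{a,a^{1/4}\}.$$
In the last step, $N_A$ is Poisson with mean $\bar a\asymp_Ma$. We used $\mathbb P(N_A\ge1)\ge\bar a/2$ if $\bar a\le1$, and $\mathbb P(N_A\ge\bar a/2)\ge\frac18$ otherwise. Substituting in (7) gives $J\gtrsim_Mt\psi(a)\ge t\psi(nv)$. ∎

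### Proof of Theorem A.3

Write $G=G_X$, $\tilde G=\tilde G_X$, $L=L_G(Y)$ and $\tilde L=L_{\tilde G}(Y)$. We use the notation of Lemma B.3 with $Z'=\tilde Z$.

*Upper bound.* As in [14], the triangle inequality and $|C_\mu-\tilde C_\mu|\le\mathbb E|L-\tilde L|$ give
$$d_{TV}(\mu_Y,\tilde\mu_Y)\le\mathbb E|L-\tilde L|/C_\mu(Y).\tag{8}$$
The function $e^{-a}$ is 1-Lipschitz on $[0,\infty)$. Telescoping the product in $L$ therefore yields
$$|L-\tilde L|\le e^n\Big(\prod_{s\in Y}H(s)\Big)\Big(n\|e^G-e^{\tilde G}\|_1+\sum_{s\in Y}|e^{G(s)}-e^{\tilde G(s)}|\Big).$$
Insert (4). Use independence for the terms containing $I$, and Hölder's inequality for those containing $D$. This gives $\mathbb E|L-\tilde L|\lesssim_{n,Y}\delta_0+\delta_*$. In particular, $\tilde C_\mu/C_\mu\to1$ as $h\to0$ and $p\to\infty$.

*Lower bound.* Let $s_1\in Y$ attain the maximum, and put $\epsilon=\omega_0(|s_1-\tilde s_1|)+p^{-\nu_0/d}$. We may assume that $\epsilon$ is positive and smaller than one and than the gaps between thresholds. Let $U=Z_0(s_1)$ and $V=\tilde Z_0(s_1)$. Then $\|U-V\|\lesssim\epsilon$ and $\operatorname{Var}V\ge\gamma_{0,1}$. Thus
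$$\operatorname{sd}(U\mid V)=\|X_0(s_1)-\beta P^pX_0(\tilde s_1)\|$$
for a regression coefficient with $|\beta|\lesssim1$.

The discarded Fourier terms are independent of $V$, so this standard deviation is $\gtrsim p^{-\nu_0/d}$. It is also at least
$$\operatorname{sd}(X_0(s_1)\mid X_0(\tilde s_1))-|\beta|\,\|X_0(\tilde s_1)-P^pX_0(\tilde s_1)\|.$$
By Lemma B.1, the two bounds together give $\operatorname{sd}(U\mid V)\gtrsim\epsilon$.

Given $V=v\in(c_b-\epsilon,c_b]$, the Gaussian variable $U-v$ has second moment $\lesssim\epsilon^2$ by Lemma B.2(i). Its density is therefore $\gtrsim1/\epsilon$ on $[0,2\epsilon]$. Hence
$$E=\{c_b-\epsilon<V\le c_b<U\le c_b+\epsilon\}\quad\text{satisfies}\quad\mathbb P(E)\gtrsim\epsilon.$$

Let $s\ne s_1$. If $I(s)=1$, then either $Z_0(s)$ is within $\sqrt{\delta_0}$ of a threshold, or $|Z_0(s)-\tilde Z_0(s)|>\sqrt{\delta_0}$. Intersect each event with $\{|U-c_b|\le\epsilon\}$. Apply Lemma B.2(ii) to the first, and Lemma B.2(i) with Chebyshev's inequality to the second. This gives
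$$\mathbb P(I(s)=1\mid E)\lesssim\sqrt{\delta_0}\,|s-s_1|^{-1}+\delta_0\to0.$$
Given $E$, the class fields retain their prior law and remain independent of $X_0$. By (4) and dominated convergence,
$$\log(L/\tilde L)-\big(Z_{b+1}(s_1)-Z_b(s_1)\big)\to0$$
in probability under $\mathbb P(\cdot\mid E)$.

By (3), for a large constant $M$ the event
$$\Big\{|Z_{b+1}(s_1)-Z_b(s_1)|\ge t_0,\ \max_{k\ge1}\|Z_k\|_\infty\le M\Big\}$$
has probability at least $\frac14$, and it is independent of $E$. So for small $h$ and large $p$, there is an event of prior probability at least $\mathbb P(E)/8$ on which
$$d\mu_Y/d\mu_0\gtrsim_{n,Y}1,\qquad|\log(d\mu_Y/d\tilde\mu_Y)|\ge t_0/2.$$
Integrating over this event gives $d_H^2\gtrsim_{n,Y}\epsilon$. ∎

### Proof of Theorem A.4

Multiply (8) by $C_\mu(y)$ and integrate with respect to $\Pi$. The evidence cancels, leaving
$$\mathbb E\,d_{TV}(\mu_Y,\tilde\mu_Y)\le2\,\mathbb E\,d_{TV}(P_G,P_{\tilde G}).$$
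Let $\hat G$ use the classification from $\tilde Z_0$ and the exact class fields. Then $|e^G-e^{\hat G}|\le HI$ and $|e^{\hat G/2}-e^{\tilde G/2}|\le HD$. Apply the first bound of Lemma B.4(i) to $(G,\hat G)$ and the second to $(\hat G,\tilde G)$. By Lemma B.3,
$$\mathbb E\,d_{TV}(P_G,P_{\tilde G})\le n\,\mathbb E\|HI\|_1+\sqrt n\,\big(\mathbb E\|HD\|_2^2\big)^{1/2}\lesssim n\delta_0+\sqrt n\,\delta_*.$$
If $K=1$, then $I=0$ and the first term vanishes.

The kernel $\tilde\mu_y$ depends only on the counts. For finite $p$, its density depends on at most $(K+1)p$ linear functionals. The lower bound therefore follows from Theorem A.5, whose proof does not use the present theorem. ∎

### Proof of Theorem A.5(a)

Write $\mathcal E=\mathbb E\,d_{TV}(\mu_Y,Q_Y)$ and $r(h)=n\omega_0(h)+\sqrt n\,\omega_*(h)$.

*Step 1: reduction.* Let $h_0$ be a small constant depending only on the model. A function of the counts is also a function of the counts on any dyadic refinement. Let $h'$ be the largest of $h,h/2,h/4,\dots$ with $h'\le h_0$ and $r(h')\le1$.

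If $h'\ne h$, then either $h'>h_0/2$ or $r(h')\ge r(2h')/2>\frac12$. In all cases $r(h')\gtrsim\min\{1,r(h)\}$. It therefore suffices to prove $\mathcal E\gtrsim r(h)$ when $h\le h_0$ and $r(h)\le1$.

*Step 2: singular matrices.* Let $q(x,y)$ be the density of the absolutely continuous part of $Q_y$ with respect to $\mu_0$. We choose one version for each of the countably many count vectors. Put
$$e(x)=\int|L_{G_x}(y)-C_\mu(y)q(x,y)|\,\Pi(dy),$$
so that $\int e\,d\mu_0\le2\mathcal E$.

Let $\theta$ exchange the two halves of each cell by translations of $\pm h/2$ in the first coordinate. It preserves $\Pi$ and the counts, and $L_g(\theta y)=L_{g\circ\theta}(y)$. For any $x,x'$, compare
$$\begin{pmatrix}L_{G_x}(y)&L_{G_x}(\theta y)\\L_{G_{x'}}(y)&L_{G_{x'}}(\theta y)\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}C_\mu(y)q(x,y)&C_\mu(\theta y)q(x,\theta y)\\C_\mu(y)q(x',y)&C_\mu(\theta y)q(x',\theta y)\end{pmatrix}.$$
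The second matrix is singular, because $q(\cdot,\theta y)=q(\cdot,y)$. The sum of the absolute differences of the entries is thus at least the smallest singular value of the first matrix. That value is at least the absolute determinant divided by the sum of the entries. Integrating over $y$ gives
$$2e(x)+2e(x')\ge J(G_x,G_{x'}).\tag{9}$$
Also, (5) with $Z'=Z\circ\theta$ gives
$$n\,\mathbb E\|G_X-G_X\circ\theta\|_2^2\lesssim n\omega_0(h)+n\omega_*(h)^2\lesssim1.\tag{10}$$

We apply (9) to couplings $(X,X')$ with $X\sim\mu_0$. Either $X'\sim\mu_0$, or $X'$ is obtained by adding a constant $\epsilon\in(0,1]$ to $X_0$. In the latter case only $\xi_{0,1}$ is shifted, so the law of $X'$ has a $\mu_0$-density that is bounded on sup-norm balls, uniformly in $\epsilon$.

Let $f$ be as in Lemma B.5, with $g=G_X$ and $g'=G_{X'}$. Suppose that

1. $n\,\mathbb E\|G_X-G_{X'}\|_2^2\lesssim1$;
2. with probability $\gtrsim1$, we have $|f|\ge t$ on a set of volume $\gtrsim v$.

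Use (10), Markov's inequality and the almost sure boundedness of the fields. They give a constant $M$ and an event $\Omega$ with $\mathbb P(\Omega)\gtrsim1$ on which the event in condition 2 occurs, (6) holds, and all the fields are bounded by $M$. Then (9) and Lemma B.5 give
$$\mathcal E\gtrsim\mathbb E\big[(e(X)+e(X'))\mathbb 1_\Omega\big]\gtrsim t\,\psi(nv).\tag{11}$$

*Step 3: the level set field.* Add $\epsilon=\eta\,\omega_0(h)$ to $X_0$. Here $\eta$ is a small constant, chosen in particular so that $\epsilon$ is less than the gaps between thresholds. Condition 1 follows from (5) and $n\epsilon\le1$.

A site changes class exactly when $Z_0$ lies in $B_\epsilon=\bigcup_{k=1}^{K-1}(c_k-\epsilon,c_k]$. Let
$$A=\{s:\ c_b-\epsilon<Z_0(s)\le c_b,\ \ Z_0(\theta s)\notin B_\epsilon,\ \ |Z_b(s)-Z_{b+1}(s)|\ge t_0\}.$$
On $A$ we have $f=Z_b-Z_{b+1}$, so $|f|\ge t_0$.

Given $Z_0(s)$, the variable $Z_0(\theta s)$ has standard deviation $\gtrsim\omega_0(h)$. For small $\eta$, it therefore lies in $B_\epsilon$ with conditional probability at most $\frac12$. With (3), this gives $\mathbb E|A|\gtrsim\epsilon$. Lemma B.2(iii) yields condition 2 with $t=t_0$ and $v=\epsilon$. By (11), $\mathcal E\gtrsim n\omega_0(h)$.

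*Step 4: the class fields.* If $\nu_*>1$, then $\sqrt n\,\omega_*(h)\le n\omega_0(h)$ and we are done. Otherwise choose $k\ge1$ with $\tau_k>0$ and $\nu_k=\nu_*$. Put $R=1/(2h)$ if $\nu_*<1$, and $R=h^{-1/2}$ if $\nu_*=1$. Let $W$ be the part of $X_k$ with frequencies $R<|\ell|\le1/h$, and obtain $X'$ by replacing $X_k$ by $X_k-2W$. Then $X'\sim\mu_0$.

We have $\operatorname{Var}W(s)\lesssim R^{-2\nu_*}\lesssim1/n$. Indeed, $r(h)\le1$ implies both $nh\le1$ and $n\omega_*(h)^2\le1$. So (5) gives condition 1. Furthermore,
$$\operatorname{Var}\big(W(s)-W(\theta s)\big)=4\sum_{R<|\ell|\le1/h}\gamma_k(\ell)\sin^2(\pi\ell_1h/2)\asymp h^2\sum_{R<|\ell|\le1/h}|\ell|^{2-2\nu_*-d}\asymp\omega_*(h)^2.$$

By Lemma B.3, the probability that both $s$ and $\theta s$ have class $k$ is at least $\mathbb P(c_{k-1}<Z_0(s)\le c_k)-O(\omega_0(h))$. This is $\gtrsim1$ when $h_0$ is small. Let $A$ be the set of such $s$ for which also $|W(s)-W(\theta s)|\ge\omega_*(h)$.

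Independence of $W$ and $X_0$ gives $\mathbb E|A|\gtrsim1$, and $|f|\ge2\omega_*(h)$ on $A$. By Lemma B.2(iii), condition 2 holds with $t=\omega_*(h)$ and $v=1$. Hence $\mathcal E\gtrsim\sqrt n\,\omega_*(h)$. Together with Step 3, this gives $\mathcal E\gtrsim r(h)$. ∎

### Proof of Theorem A.5(b)

Adding zero functionals, we may assume that $p$ exceeds any given constant. This changes the claimed bound only by a constant factor.

Fix $k$ with $\tau_k>0$, and put $\epsilon=p^{-\nu_k/d}$ and $\xi=(\xi_{k,j})_{p<j\le3p}\in\mathbb R^{2p}$. Let $\Lambda$ be the orthogonal projection onto the subspace of $\mathbb R^{2p}$ annihilated by the corresponding coefficients of $T$. Its rank is at least $p$. Define
$$W=\sum_{p<j\le3p}\gamma_{k,j}^{1/2}(\Lambda\xi)_je_j.$$
Then
$$\operatorname{Var}W(s)\le2\sum_{p<j\le3p}\gamma_{k,j}\lesssim\epsilon^2,\qquad\int\operatorname{Var}W(s)\,ds=\sum_{p<j\le3p}\gamma_{k,j}\Lambda_{jj}\ge p\,\gamma_{k,3p}\gtrsim\epsilon^2.$$
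Hence $\operatorname{sd}W(s)\asymp\epsilon$ on a deterministic set $B$ with $|B|\gtrsim1$.

Let $\iota$ replace $X_k$ by $X_k-2W$. This is the orthogonal reflection $\xi\mapsto\xi-2\Lambda\xi$. It preserves $\mu_0$ and $T$, and so it preserves every $Q_y$. By the triangle inequality and Fubini's theorem,
$$2\,\mathbb E\,d_{TV}(\mu_Y,Q_Y)\ge\mathbb E\,d_{TV}(\mu_Y,\mu_Y\circ\iota)=\mathbb E\,d_{TV}(P_{G_X},P_{G_{\iota X}}).\tag{12}$$
Both $X$ and $\iota X$ have law $\mu_0$. Thus $G_X$ and $G_{\iota X}$ are bounded by a constant outside an event of arbitrarily small probability, uniformly in $T$ and $p$.

First take $k=0$. The field $U=Z_0-W$ is independent of $W$ and has variance at least $\gamma_{0,1}$. The reflection changes $U+W$ into $U-W$. Let
$$A=\{s\in B:\ |U(s)-c_b|<\epsilon<W(s)<2\epsilon,\ \ |Z_b(s)-Z_{b+1}(s)|\ge t_0\}.$$
Then $\mathbb E|A|\gtrsim\epsilon$ and $A\subset\{|Z_0-c_b|\le3\epsilon\}$. For large $p$, the reflection moves every site of $A$ from class $b+1$ to class $b$. So $|G_X-G_{\iota X}|\ge t_0$ on $A$. By Lemmas B.2(iii) and B.4(ii), the right side of (12) is $\gtrsim\min\{1,n\epsilon\}$.

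Next, if $\nu_*<\infty$, take $k\ge1$ with $\tau_k>0$ and $\nu_k=\nu_*$. Let $A$ consist of the sites $s\in B$ of class $k$ with $|W(s)|\ge\epsilon$. Then $\mathbb E|A|\gtrsim1$, and $|G_X-G_{\iota X}|\ge2\epsilon$ on $A$. The same two lemmas show that the right side of (12) is $\gtrsim\min\{1,\sqrt n\,\epsilon\}$. Combining the two cases proves the claim. ∎

### Proof of Proposition A.6

Let $\mathcal R=h^d\sum_ie^{G(u_i)}-\int e^G$, and take $p=\infty$ in $\tilde G$. Given $X$, the error $\mathcal R$ is a sum of independent centered terms, one for each cell. Since $\tilde G$ is constant on cells, its conditional variance is at most $h^d\|e^G-e^{\tilde G}\|_2^2$. By (5),
$$\mathbb E\mathcal R^2\lesssim h^d\big(\omega_0(h)+\omega_*(h)^2\big).$$
The exact and approximate likelihoods differ by at most $ne^n|\mathcal R|\prod_{s\in Y}e^{G(s)}$, and the product has a finite second moment. Apply (8) with this approximate likelihood, average over the nodes, and use Cauchy–Schwarz. ∎
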